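# A SHORT PROOF OF THE KUNISCH–VOLKWEIN ERROR ESTIMATE FOR GALERKIN POD METHODS IN FLUID DYNAMICS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A short proof is given of the error estimate of Kunisch and Volkwein for the backward Euler Galerkin proper orthogonal decomposition (POD) method, applied to an abstract equation of Navier–Stokes type with separate grids for the snapshots and the time integration. As in their analysis, the solution belongs to $H^1(0,T;V)\cap H^2(0,T;H)$, the time step is small, and the snapshots reach the final time to within one snapshot step. The proof consists of one energy inequality and piecewise linear interpolation of the snapshots. It needs neither a bound for the Ritz projection in $H$ nor quasi-uniform grids. It also removes one inverse power of the time step from the estimate.

**Key words.** proper orthogonal decomposition, backward Euler method, Navier–Stokes equations, error estimates

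**AMS subject classifications.** 65M15, 65M60, 76D05

## 1. Introduction.

Proper orthogonal decomposition (POD) extracts a low-dimensional Galerkin space from finitely many states of an evolution equation, called snapshots. The sum of the discarded POD eigenvalues measures how well this space approximates the snapshots. An error analysis has to turn this one piece of information into a bound for the reduced dynamics.

Such an analysis was begun by Kunisch and Volkwein [8, 9]. The main result of [9], Theorem 4.7, concerns a class of equations in a Gelfand triple $V\hookrightarrow H\hookrightarrow V'$ that contains the two-dimensional Navier–Stokes system. It allows different grids for the snapshots and for the backward Euler scheme. Its proof compares the numerical solution with the Ritz projection of the exact solution, so difference quotients of the projection error must be transferred from one grid to the other. This requires either a bound $c_P$ for the Ritz projection in $H$ or a second time derivative with values in $V$, and the theorem has two parts accordingly. The transfer also costs an inverse power of the time step.

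Later work has approached the time derivative in other ways. Chapelle, Gariah, and Sainte-Marie [1] eliminate it by using the $H$-orthogonal projection; see also [6, 10]. The resulting bounds involve the behavior of that projection in $V$, and not only the POD eigenvalues. Pointwise estimates for the heat equation on a single uniform grid are studied in [7] and [5]. The latter paper obtains fractional powers of the eigenvalue sum from higher regularity in time. Closest to our argument is the work of García-Archilla, John, and Novo [4], who use Lagrange interpolation in time to control the projection error between snapshots. They treat a time-continuous scheme, with difference quotients or derivatives in the snapshot set. They also project the interpolation remainder, which calls for higher time derivatives in $V$. These results do not contain [9, Theorem 4.7], and we know of no proof of that theorem other than the original one.

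The proof given here rests on two observations. First, we interpolate the snapshots linearly in time and project only the interpolant. The Ritz projection then acts on nothing but combinations of snapshots, where the eigenvalues control its error, and $c_P$ never arises. Second, we take no difference quotient of the projection error. The square that the backward Euler method contributes to the energy identity, which is discarded in [9], absorbs the term in question. This device is borrowed from finite element analysis; compare [2, 3]. The quadratic term is handled as in the classical uniqueness proof for the two-dimensional Navier–Stokes equations; see [11]. Our contribution is the combination of these ingredients.

We assume that $y\in H^1(0,T;V)\cap H^2(0,T;H)$, that the time step is small, and that the last snapshot lies within one snapshot step of $T$. Both parts of [9, Theorem 4.7] then follow from a single stronger estimate. It holds at every time level, includes the energy norm, and has one inverse power of the time step less. A factor depending on the snapshot grid remains in front of the eigenvalues. The condition on the last snapshot is implicit in [9], and the theorem fails if that snapshot is left unrestricted.

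Section 2 introduces the equation and section 3 the POD space. Section 4 contains the proof, followed by the variants with difference quotients and with a POD basis in $H$. Snapshot grids that end before $T$ are treated in Appendix A.

## 2. The nonlinear evolution problem.

Let $V$ and $H$ be real separable Hilbert spaces, with $V$ dense in $H$ and

$$\|\varphi\|_H\le c_V\|\varphi\|_V\quad\text{for all }\varphi\in V. \tag{2.1}$$

We write $\langle\cdot\,,\cdot\rangle$ for the pairing of $V'$ with $V$ and define $A\in\mathcal L(V,V')$ by $\langle A\varphi,\psi\rangle=\langle\varphi,\psi\rangle_V$. Let $R\in\mathcal L(V,V')$, and let $B:V\times V\to V'$ be bilinear. We suppose that there are $\eta,c_B>0$ and $\mu\in[0,1)$ such that

$$\begin{gathered}\langle (A+R)\varphi,\varphi\rangle\ge\eta\|\varphi\|_V^2,\qquad \langle B(\varphi,\psi),\psi\rangle=0,\\ |\langle B(\varphi,\psi),\chi\rangle|\le c_B\|\varphi\|_H^{\mu}\|\varphi\|_V^{1-\mu}\|\psi\|_V\|\chi\|_V^{\mu}\|\chi\|_H^{1-\mu}\end{gathered}\tag{2.2}$$

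for all $\varphi,\psi,\chi\in V$. These conditions are among the hypotheses of [9, section 2]. The others serve to construct a solution and are not needed here.

Set $F(\varphi)=A\varphi+R\varphi+B(\varphi,\varphi)$. Given $f\in C([0,T];H)$ and $y_0\in V$, let $y$ solve

$$\langle y_t(t),\varphi\rangle_H+\langle F(y(t)),\varphi\rangle=\langle f(t),\varphi\rangle_H\quad\text{for all }\varphi\in V,\qquad y(0)=y_0. \tag{2.3}$$

Throughout the paper we make the first regularity assumption of [9]:

(A1) $y\in H^1(0,T;V)$ and $y_{tt}\in L^2(0,T;H)$.

Then $y\in C([0,T];V)$ and $y_t\in C([0,T];H)$, so that (2.3) holds at every $t\in[0,T]$.

The operator $F$ enters the error analysis only through the following lemma.

LEMMA 2.1. *Let $\varphi,\psi,\vartheta\in V$ with $\|\varphi\|_V,\|\psi\|_V\le M$, and put $L=1+\|R\|_{\mathcal L(V,V')}+2c_Bc_VM$. Then*

$$\begin{aligned}\|F(\varphi)-F(\psi)\|_{V'}&\le L\|\varphi-\psi\|_V,\\ \langle F(\varphi+\vartheta)-F(\varphi),\vartheta\rangle&\ge\eta\|\vartheta\|_V^2-c_BM\|\vartheta\|_H\|\vartheta\|_V.\end{aligned}$$

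*Proof.* By (2.1) and (2.2), the norm of $B$ is at most $c_Bc_V$. The first inequality therefore follows from $B(\varphi,\varphi)-B(\psi,\psi)=B(\varphi-\psi,\varphi)+B(\psi,\varphi-\psi)$. For the second, write

$$B(\varphi+\vartheta,\varphi+\vartheta)-B(\varphi,\varphi)=B(\varphi+\vartheta,\vartheta)+B(\vartheta,\varphi).$$

When tested with $\vartheta$, the first term on the right vanishes and the second is at most $c_BM\|\vartheta\|_H\|\vartheta\|_V$ in modulus. □

## 3. The POD space.

Let $0=t_0<t_1<\dots<t_n=T$; for $t_n<T$ see Appendix A. Put $I_j=[t_{j-1},t_j]$ and $\delta t_j=t_j-t_{j-1}$, and let $\delta t$ and $\Delta t$ be the smallest and largest of these steps. The trapezoidal weights are

$$\alpha_0=\frac{\delta t_1}{2},\qquad \alpha_j=\frac{\delta t_j+\delta t_{j+1}}2\quad(0<j<n),\qquad \alpha_n=\frac{\delta t_n}{2}.$$

Let $\mathcal V=\operatorname{span}\{y(t_0),\dots,y(t_n)\}$ have dimension $d\ge1$, and let $X$ be $V$ or $H$. The operator

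$$\mathcal R_nz=\sum_{j=0}^n\alpha_j\langle z,y(t_j)\rangle_X\,y(t_j)$$

is symmetric and positive definite on $\mathcal V$. Hence $\mathcal V$ has an $X$-orthonormal basis of eigenvectors $\psi_1,\dots,\psi_d$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_d>0$. For $1\le\ell\le d$ the POD space is $V^\ell=\operatorname{span}\{\psi_1,\dots,\psi_\ell\}$.

Let $P^\ell$ be the Ritz projection, that is, the $V$-orthogonal projection onto $V^\ell$. We set

$$Q=I-P^\ell,\qquad \Lambda=\sum_{j=0}^n\alpha_j\|Qy(t_j)\|_V^2. \tag{3.1}$$

The next formula is known; see [10] and [7, Lemma 2.2].

PROPOSITION 3.1. *We have $\Lambda=\sum_{i=\ell+1}^d\lambda_i\|Q\psi_i\|_V^2$. In particular, $\Lambda=\sum_{i=\ell+1}^d\lambda_i$ if $X=V$.*

*Proof.* Insert $y(t_j)=\sum_i\langle y(t_j),\psi_i\rangle_X\psi_i$ into (3.1) and use

$$\sum_{j=0}^n\alpha_j\langle y(t_j),\psi_i\rangle_X\langle y(t_j),\psi_{i'}\rangle_X=\langle\mathcal R_n\psi_i,\psi_{i'}\rangle_X=\lambda_i\delta_{ii'}.$$

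For $i\le\ell$ we have $Q\psi_i=0$. If $X=V$, then $Q\psi_i=\psi_i$ for $i>\ell$. □

## 4. Error estimates for the backward Euler scheme.

Let $0=\tau_0<\dots<\tau_m=T$ be a second grid, with steps $\delta\tau_k=\tau_k-\tau_{k-1}$, smallest step $\delta\tau$, largest step $\Delta\tau$, and trapezoidal weights $\beta_k$. Assign to each $\tau_k$ a nearest snapshot time, and let $\sigma_n$ be the largest number of nodes $\tau_k$ assigned to the same one.

A node in $I_j$ is assigned to $t_{j-1}$ or to $t_j$. The nodes in $I_j$ cut it into pieces of length at most $\Delta\tau$. Therefore

$$\#\{k:\tau_k\in I_j\}\le2\sigma_n\qquad\text{and}\qquad\Delta t\le(2\sigma_n+1)\Delta\tau\le3\sigma_n\Delta\tau. \tag{4.1}$$

Write $\overline\partial_\tau v_k=(v_k-v_{k-1})/\delta\tau_k$. The scheme starts from the $H$-orthogonal projection $Y_0$ of $y_0$ onto $V^\ell$ and determines $Y_1,\dots,Y_m\in V^\ell$ by

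$$\langle\overline\partial_\tau Y_k,\psi\rangle_H+\langle F(Y_k),\psi\rangle=\langle f(\tau_k),\psi\rangle_H\quad\text{for all }\psi\in V^\ell. \tag{4.2}$$

Since $\langle F(v),v\rangle\ge0$, solutions exist by Brouwer's theorem. Our estimates hold for every solution.

We fix $M\ge\|y\|_{C([0,T];V)}$ and assume from now on that

$$\kappa\,\Delta\tau\le\tfrac12,\qquad\text{where }\kappa=4c_B^2M^2/\eta. \tag{4.3}$$

The letter $C$ denotes constants that depend only on $T$, $M$, $\eta$, $c_V$, $c_B$, and $\|R\|_{\mathcal L(V,V')}$. In particular, they are independent of $\ell$ and of both grids.

The following two lemmas hold for any finite-dimensional subspace $V^\ell\subset V$, with $\Lambda$ defined by (3.1).

LEMMA 4.1. *Let $u_k\in H$ and $U_k\in V^\ell$, $0\le k\le m$, with $\|U_k\|_V\le M$. Then*

$$\begin{aligned}&\max_{0\le k\le m}\|Y_k-u_k\|_H^2+\sum_{k=1}^m\delta\tau_k\|Y_k-U_k\|_V^2\\ &\quad\le C\Big(\|Y_0-u_0\|_H^2+\sum_{k=1}^m\|u_k-U_k\|_H^2\\ &\qquad\qquad+\sum_{k=1}^m\delta\tau_k\|y(\tau_k)-U_k\|_V^2+\sum_{k=1}^m\delta\tau_k\|y_t(\tau_k)-\overline\partial_\tau u_k\|_H^2\Big).\end{aligned}\tag{4.4}$$

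*Proof.* Put $e_k=Y_k-u_k$, $r_k=u_k-U_k$, and $\vartheta_k=e_k+r_k=Y_k-U_k\in V^\ell$. Test (4.2), and (2.3) at $t=\tau_k$, with $\vartheta_k$. Subtraction gives

$$\langle\overline\partial_\tau e_k,\vartheta_k\rangle_H+\langle F(Y_k)-F(U_k),\vartheta_k\rangle=\langle y_t(\tau_k)-\overline\partial_\tau u_k,\vartheta_k\rangle_H+\langle F(y(\tau_k))-F(U_k),\vartheta_k\rangle.$$

Let $g_k=c_V\|y_t(\tau_k)-\overline\partial_\tau u_k\|_H+L\|y(\tau_k)-U_k\|_V$. By Lemma 2.1,

$$\begin{aligned}\langle\overline\partial_\tau e_k,\vartheta_k\rangle_H+\eta\|\vartheta_k\|_V^2&\le\big(c_BM\|\vartheta_k\|_H+g_k\big)\|\vartheta_k\|_V\\&\le\frac\eta2\|\vartheta_k\|_V^2+\frac\kappa2\big(\|e_k\|_H^2+\|r_k\|_H^2\big)+\frac{g_k^2}\eta.\end{aligned}\tag{4.5}$$

In the first term we complete a square:

$$2\langle e_k-e_{k-1},e_k+r_k\rangle_H=\|e_k\|_H^2-\|e_{k-1}\|_H^2-\|r_k\|_H^2+\|e_k-e_{k-1}+r_k\|_H^2. \tag{4.6}$$

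Multiply (4.5) by $2\delta\tau_k$, insert (4.6), and drop the last square. By (4.3), the quantities $G_k=\|e_k\|_H^2+\eta\sum_{i=1}^k\delta\tau_i\|\vartheta_i\|_V^2$ satisfy

$$(1-\kappa\,\delta\tau_k)\,G_k\le G_{k-1}+2\|r_k\|_H^2+\frac2\eta\,\delta\tau_k\,g_k^2.$$

Since $(1-x)^{-1}\le e^{2x}$ for $0\le x\le1/2$, induction yields

$$G_k\le e^{2\kappa\tau_k}\Big(\|e_0\|_H^2+2\sum_{i=1}^k\|r_i\|_H^2+\frac2\eta\sum_{i=1}^k\delta\tau_i\,g_i^2\Big),$$

and (4.4) follows. □

We now choose the two comparison sequences.

LEMMA 4.2. *Let $u:[0,T]\to V$ be affine on each $I_j$, with $u(t_j)=y(t_j)$ for $0\le j\le n$. Put $u_k=u(\tau_k)$ and $U_k=P^\ell u_k$. Then $\|U_k\|_V\le M$, and*

$$\sum_{k=0}^m\|u_k-U_k\|_V^2\le\frac{4\sigma_n}{\delta t}\,\Lambda, \tag{4.7a}$$

$$\sum_{k=1}^m\delta\tau_k\|y(\tau_k)-u_k\|_V^2\le2\sigma_n\Delta\tau\Delta t\,\|y_t\|_{L^2(0,T;V)}^2, \tag{4.7b}$$

$$\|y_t-u_t\|_{L^2(0,T;H)}^2\le\Delta t^2\,\|y_{tt}\|_{L^2(0,T;H)}^2, \tag{4.7c}$$

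$$\sum_{k=1}^m\delta\tau_k\|y_t(\tau_k)-\overline\partial_\tau u_k\|_H^2\le2(\Delta\tau^2+\Delta t^2)\,\|y_{tt}\|_{L^2(0,T;H)}^2. \tag{4.7d}$$

*Proof.* If $\tau_k\in I_j$, then $u_k$ is a convex combination of $y(t_{j-1})$ and $y(t_j)$. Hence $\|U_k\|_V\le\|u_k\|_V\le M$. Likewise $\|u_k-U_k\|_V^2\le q_{j-1}+q_j$, where $q_j=\|Qy(t_j)\|_V^2$. Now (4.7a) follows from (4.1) and $\sum_{j=1}^n\delta t_j(q_{j-1}+q_j)=2\Lambda$.

Let $Z$ be a Hilbert space, $J$ a compact interval, and $v\in H^1(J;Z)$. The Cauchy–Schwarz inequality gives

$$\|v(s)-\bar v\|_Z^2\le|J|\,\|v_t\|_{L^2(J;Z)}^2\quad\text{for }s\in J \tag{4.8}$$

whenever $\bar v$ is a value of $v$ on $J$. By convexity, the same holds when $\bar v$ is an average of such values.

Taking $v=y$ and $J=I_j$ in (4.8) and using (4.1), we get (4.7b). On $I_j$ the derivative $u_t$ is the mean of $y_t$, so (4.8) with $v=y_t$ gives (4.7c) after integration. Finally, $\overline\partial_\tau u_k$ is the mean of $u_t$ over $J_k=[\tau_{k-1},\tau_k]$. Thus, by Jensen's inequality and (4.8),

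$$\begin{aligned}\delta\tau_k\|y_t(\tau_k)-\overline\partial_\tau u_k\|_H^2&\le\int_{J_k}\|y_t(\tau_k)-u_t(s)\|_H^2\,ds\\&\le2\,\delta\tau_k^2\,\|y_{tt}\|_{L^2(J_k;H)}^2+2\|y_t-u_t\|_{L^2(J_k;H)}^2.\end{aligned}$$

Summation over $k$ and (4.7c) give (4.7d). □

### 4.1. Case $X=V$.

We abbreviate the error and the time discretization terms by

$$\begin{aligned}\mathcal E&=\max_{0\le k\le m}\|Y_k-y(\tau_k)\|_H^2+\sum_{k=1}^m\delta\tau_k\|Y_k-y(\tau_k)\|_V^2,\\ \mathcal D&=\sigma_n\Delta\tau\Delta t\,\|y_t\|_{L^2(0,T;V)}^2+(\Delta\tau^2+\Delta t^2)\,\|y_{tt}\|_{L^2(0,T;H)}^2.\end{aligned}$$

THEOREM 4.3. *Let $X=V$, and let* (A1) *and* (4.3) *hold. Then*

$$\mathcal E\le C\Big(\frac{\sigma_n}{\delta t}\sum_{i=\ell+1}^d\lambda_i+\mathcal D\Big). \tag{4.9}$$

*Proof.* Put $\mathcal B=\sigma_n\Lambda/\delta t+\mathcal D$, and apply Lemma 4.1 to the sequences of Lemma 4.2. Since $Y_0$ is the best approximation of $u_0=y_0$ from $V^\ell$ in $H$, we have $\|Y_0-u_0\|_H\le\|u_0-U_0\|_H$. So the first two terms on the right of (4.4) are at most $C\mathcal B$ by (2.1) and (4.7a). The third satisfies

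$$\sum_{k=1}^m\delta\tau_k\|y(\tau_k)-U_k\|_V^2\le C\mathcal B \tag{4.10}$$

by (4.7a), (4.7b), and $\delta\tau_k\le T$. The fourth is at most $2\mathcal D$ by (4.7d). Hence the left-hand side of (4.4) is at most $C\mathcal B$. Moreover, $u(0)=y(0)$ and (4.7c) imply

$$\|y(\tau_k)-u_k\|_H^2\le T\|y_t-u_t\|_{L^2(0,T;H)}^2\le T\mathcal D. \tag{4.11}$$

By (4.10), (4.11), and the triangle inequality, $\mathcal E\le C\mathcal B$. Proposition 3.1 completes the proof. □

The theorem of Kunisch and Volkwein is a weaker form of (4.9). To state it, put

$$\Sigma_\ell=\sum_{i=\ell+1}^d\Big(|\langle\psi_i,y_0\rangle_V|^2+\frac{\sigma_n}{\delta t}\Big(\frac1{\delta\tau}+\Delta\tau\Big)\lambda_i\Big).$$

COROLLARY 4.4 ([9, Theorem 4.7]). *Let $X=V$, and let* (4.3) *hold.*

(a) *Under* (A1), *for every number $c_P\ge0$,*

$$\begin{aligned}\sum_{k=0}^m\beta_k\|Y_k-y(\tau_k)\|_H^2&\le C\,\Sigma_\ell+C\sigma_n\Delta\tau\Delta t\,\|y_t\|_{L^2(0,T;V)}^2\\&\quad+C\sigma_n(1+c_P^2)\Delta\tau\Big(\Delta t\,\|y_t\|_{L^2(0,T;H)}^2+(\Delta\tau+\Delta t)\|y_{tt}\|_{L^2(0,T;H)}^2\Big).\end{aligned}$$

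(b) *If $y\in H^2(0,T;V)$, then*

$$\begin{aligned}\sum_{k=0}^m\beta_k\|Y_k-y(\tau_k)\|_H^2&\le C\,\Sigma_\ell+C\sigma_n\Delta\tau\Delta t\,\|y_t\|_{L^2(0,T;V)}^2\\&\quad+C\sigma_n\Delta\tau(\Delta\tau+\Delta t)\|y_{tt}\|_{L^2(0,T;V)}^2.\end{aligned}$$

*Proof.* The left-hand sides are at most $T\mathcal E$. Furthermore, $1\le1/\delta\tau+\Delta\tau$, and (4.1) gives $\Delta\tau^2+\Delta t^2\le3\sigma_n\Delta\tau(\Delta\tau+\Delta t)$. So (4.9) implies (a). By (2.1) it also implies (b). □

*Remark* 4.5. In [9], $c_P$ is a bound for $P^\ell$ in the norm of $H$, obtained in the form $c\,\ell/\lambda_\ell$ from an additional hypothesis (A2). The ratio $\Delta\tau/\delta\tau$ is also assumed to be bounded there. Neither assumption was used above, and one may take $c_P=0$.

The bound for $P^\ell$ in [9, Remark 4.4], the seven-term splitting that leads to [9, (B.16)], and the separate argument for part (b) have no counterpart in our proof. The estimates [9, (B.3)–(B.9)] are replaced by Lemma 2.1.

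*Remark* 4.6. If both grids are the same uniform grid, the factor in front of the eigenvalues is of order $\Delta\tau^{-1}$ in (4.9) and of order $\Delta\tau^{-2}$ in [9, Corollary 4.9]. A single inverse power also occurs in the pointwise bounds for the heat equation in [7]. We do not claim that it is optimal for smooth solutions; compare [5].

The two lemmas also cover the case in which the difference quotients $z_j=(y(t_j)-y(t_{j-1}))/\delta t_j$ are added to the snapshots. Let $\hat\lambda_i$ and $\hat\psi_i$ be the ordered eigenvalues and $V$-orthonormal eigenvectors of $\mathcal R_n+\sum_{j=1}^n\alpha_j\langle\cdot\,,z_j\rangle_Vz_j$ on $\mathcal V$. The next estimate implies [9, Corollary 4.11], because $\Delta t^2\le3\sigma_n\Delta\tau\Delta t$.

COROLLARY 4.7. *Let* (A1) *and* (4.3) *hold, and let $V^\ell=\operatorname{span}\{\hat\psi_1,\dots,\hat\psi_\ell\}$. Then*

$$\mathcal E\le C\sum_{i=\ell+1}^d\Big(|\langle\hat\psi_i,y_0\rangle_V|^2+\frac{\sigma_n\Delta\tau}{\delta t}\,\hat\lambda_i\Big)+C\mathcal D.$$

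*Proof.* Put $\hat\Lambda=\sum_{i>\ell}\hat\lambda_i$. The computation in Proposition 3.1 gives $\Lambda+\sum_{j=1}^n\alpha_j\|Qz_j\|_V^2=\hat\Lambda$. Since $u_t=z_j$ on $I_j$ and $\delta t_j\le2\alpha_j$, it follows that $\|Qu_t\|_{L^2(0,T;V)}^2\le2\hat\Lambda$. As $u_k-U_k=Qu(\tau_k)$, this bound and (4.7a) yield

$$\begin{gathered}\sum_{k=1}^m\delta\tau_k\|\overline\partial_\tau(u_k-U_k)\|_V^2\le2\hat\Lambda,\qquad \sum_{k=1}^m\delta\tau_k\|u_k-U_k\|_V^2\le\frac{4\sigma_n\Delta\tau}{\delta t}\hat\Lambda,\\ \max_k\|u_k-U_k\|_V^2\le2\|Qy_0\|_V^2+4T\hat\Lambda.\end{gathered}\tag{4.12}$$

Now apply Lemma 4.1 with $U_k$ in the role of both sequences. Since $Y_0-U_0$ is the $H$-orthogonal projection of $Qy_0$ onto $V^\ell$, the first term on the right of (4.4) is at most $c_V^2\|Qy_0\|_V^2$. The second term vanishes. The last two are bounded by (4.7b), (4.7d), and (4.12). With (4.11), (4.12), and the triangle inequality we obtain

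$$\mathcal E\le C\Big(\|Qy_0\|_V^2+\Big(1+\frac{\sigma_n\Delta\tau}{\delta t}\Big)\hat\Lambda+\mathcal D\Big).$$

Finally, $\|Qy_0\|_V^2=\sum_{i>\ell}|\langle\hat\psi_i,y_0\rangle_V|^2$, and $1\le3\sigma_n\Delta\tau/\delta t$ by (4.1). □

### 4.2. Case $X=H$.

We return to the snapshot set of section 3. The choice of $X$ entered the proof of Theorem 4.3 only in its last sentence.

THEOREM 4.8. *Let $X=H$, and let* (A1) *and* (4.3) *hold. Then*

$$\mathcal E\le C\Big(\frac{\sigma_n}{\delta t}\sum_{i=\ell+1}^d\lambda_i\|\psi_i\|_V^2+\mathcal D\Big).$$

*Proof.* Combine $\mathcal E\le C(\sigma_n\Lambda/\delta t+\mathcal D)$ with Proposition 3.1 and $\|Q\psi_i\|_V\le\|\psi_i\|_V$. □

Each $\|\psi_i\|_V^2$ is a diagonal entry of the stiffness matrix $S=(\langle\psi_j,\psi_i\rangle_V)_{i,j=1}^d$, and so is at most its spectral norm. Hence [9, Theorem 4.16] follows as in the proof of Corollary 4.4.

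## Appendix A. Snapshot grids that end before $T$.

In [9, section 3.1] the snapshot grid is introduced with $t_n\le T$. The later arguments use $\sum_j\alpha_j=T$ (Remark 4.4 there) and treat $T-t_n$ as a step of length at most $\Delta t$ (Appendix B there). We show that our proof covers the latter situation and that some restriction on $t_n$ is necessary.

**A.1. The case $0<T-t_n\le\Delta t$.** We claim that Theorem 4.3, Corollary 4.4, and Theorem 4.8 remain true if $M\ge3\|y\|_{C([0,T];V)}$. Proposition 3.1, (4.1), and Lemma 4.1 are unaffected, so only Lemma 4.2 has to be extended.

Let $p$ be the largest index with $t_n-t_p\ge T-t_n$. It exists because $t_n-t_0\ge\Delta t$, and $p<n$. By maximality, $J=[t_p,T]$ has length at most $3\Delta t$. Extend $u$ continuously to $[t_n,T]$ by

$$u(t)=(1+\theta)\,y(t_n)-\theta\,y(t_p),\qquad\theta=\frac{t-t_n}{t_n-t_p}\in[0,1].$$

On this interval $u_t$ is the mean of $y_t$ over $[t_p,t_n]$. Using $q_j\le2\Lambda/\delta t$ and (4.8) on $J$, we find for $t_n<t\le T$

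$$\begin{aligned}\|u(t)\|_V&\le M,&\qquad\|y(t)-u(t)\|_V^2&\le27\Delta t\,\|y_t\|_{L^2(J;V)}^2,\\ \|Qu(t)\|_V^2&\le18\Lambda/\delta t,&\|y_t(t)-u_t(t)\|_H^2&\le3\Delta t\,\|y_{tt}\|_{L^2(J;H)}^2.\end{aligned}$$

All nodes $\tau_k$ in $(t_n,T]$ are assigned to $t_n$, so there are at most $\sigma_n$ of them. Adding the contribution of this interval, we obtain (4.7a)–(4.7d) with the numerical factors $4,2,1,2$ replaced by $22,29,4,8$. The proofs of the three results then apply unchanged.

**A.2. Necessity of a restriction.** Take $V=H=\mathbb R^2$, $R=0$, $B=0$, and

$$y(t)=\big(1,\ \max(t-T/2,0)^3\big),\qquad f=y_t+y.$$

Let $m=n$, $t_j=jT/(2n)$, and $\tau_k=kT/n$. Then $\ell=d=1$, $V^\ell=\mathbb R\times\{0\}$, $\|P^\ell\|_{\mathcal L(H)}=1$, and $\sigma_n\Delta\tau\le T$. With $c_P=1$, both right-hand sides in Corollary 4.4 are $O(1/n)$. The left-hand side is at least $\sum_k\beta_k\max(\tau_k-T/2,0)^6$, which has a positive limit as $n\to\infty$.
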